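# Asymptotically optimal packing of T-joins under a parity condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\tau$ be the size of a minimum $T$-cut in a graph. A fractional packing of $T$-joins of value $\tau$ always exists, but for edge-disjoint $T$-joins the theorem of DeVos and Seymour guarantees at best $\lfloor\tau/2\rfloor$. We prove that if all $T$-cuts have the same parity, then there are $(1-o(1))\tau$ edge-disjoint $T$-joins as $\tau\to\infty$, with an error term that depends on $\tau$ alone. The parity condition can be replaced by edge-connectivity proportional to $\tau$. The proof uses the recent strong thin tree theorem.

## 1. Introduction

We show that, under a parity condition, integral packings of $T$-joins are asymptotically as large as fractional ones. Let $G=(V,E)$ be a graph, possibly with parallel edges, and let $T\subseteq V$ have even size. For $\emptyset\ne S\subsetneq V$, the *cut* $\delta(S)$ consists of the edges between $S$ and $V\setminus S$. It is a *$T$-cut* when $|S\cap T|$ is odd. A *$T$-join* is an edge set whose nodes of odd degree are exactly those of $T$. We write $\tau$ for the minimum size of a $T$-cut and $\nu$ for the maximum number of edge-disjoint $T$-joins. Every $T$-join meets every $T$-cut, so $\nu\le\tau$.

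By a theorem of Edmonds & Johnson [10], the best fractional packing has value exactly $\tau$. Barahona [4] gave a combinatorial algorithm that finds one, and he collected the main questions about integral packings. A family is *$k$-disjoint* if no edge lies in more than $k$ of its members. The first conjecture below is due to Seymour [20]. The second is due to Cohen & Lucchesi [6], and to Seymour for Eulerian graphs. It is equivalent to the generalized Fulkerson conjecture.

**Conjecture 1.** There is always a 4-disjoint family of $4\tau$ $T$-joins.

**Conjecture 2.** If all $T$-cuts have the same parity, there is a 2-disjoint family of $2\tau$ $T$-joins.

The parity condition holds when $G$ is Eulerian, and also when $T$ is the set of nodes of odd degree. For the latter case Rizzi proposed the following, see [8].

**Conjecture 3.** If $T$ is the set of nodes of odd degree, then $\nu\ge\tau-2$.

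Exact results are known in special cases. Under the parity condition, $\nu=\tau$ when $|T|\le 8$ [6]. Proofs of Seymour's edge-colouring conjecture for planar $r$-graphs have recently appeared [21, 22]. Abdi, Cornuéjols & Palion [1] showed that an optimal fractional packing can be chosen dyadic. The best general bounds on $\nu$ that we know of are those of DeVos & Seymour [9].

**Theorem 4.** We always have $\nu\ge\lfloor\tau/3\rfloor$. If $G$ is Eulerian, or $T$ is the set of nodes of odd degree, then $\nu\ge\lfloor\tau/2\rfloor$.

The factor $1/2$ is also what one gets in a $k$-edge-connected graph by packing spanning trees and taking one $T$-join from each. We remove this factor.

**Theorem 5.** For every $\varepsilon>0$ there is $\tau_0$ such that, if all $T$-cuts have the same parity and $\tau\ge\tau_0$, then $\nu\ge(1-\varepsilon)\tau$.

**Theorem 6.** For all $\gamma,\varepsilon>0$ there is $\tau_0$ such that, if $G$ is $\gamma\tau$-edge-connected and $\tau\ge\tau_0$, then $\nu\ge(1-\varepsilon)\tau$. Moreover, for $k$ large in terms of $\varepsilon$, every $k$-edge-connected graph has $(1-\varepsilon)k$ edge-disjoint $T$-joins for every even $T$.

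Applying Theorem 5 after doubling every edge gives a statement with no hypothesis on the graph.

**Corollary 7.** For every $\varepsilon>0$, if $\tau$ is large enough in terms of $\varepsilon$, there is a 2-disjoint family of at least $(2-\varepsilon)\tau$ $T$-joins.

So Conjectures 1, 2 and 3 hold up to a factor $1-o(1)$, the first two even with half the conjectured multiplicity. Theorem 5 is the analogue for $T$-joins of Kahn's theorem [13] that the chromatic index of a multigraph is asymptotic to its fractional value. Here the parities must be exact at every node, however large the graph is.

Some hypothesis is needed in Theorem 5. Take $|T|=4$, and for each triple in $T$ add $s$ nodes of degree three adjacent to that triple. Then $\tau=3s$. Each $T$-join uses at least two new nodes, and disjoint $T$-joins cannot share one, so $\nu\le 2s$.

Our proofs rely on the strong thin tree theorem, which at present is available as a preprint [17]. The other results that we use are published, and they are stated in Section 2.

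We use the following notation. Loops are always discarded. We put $d_G(S)=|\delta(S)|$, and $d_x(S)=x(\delta(S))$ for capacities $x\ge0$. Both are $0$ for $S=V$. Every edge has a reference direction, and a *flow* is any real function on the edges. Its *boundary* $\partial f(v)$ is the net outflow at $v$. For a function $\beta$ on the nodes, $\beta(S)=\sum_{v\in S}\beta(v)$. A *unit flow* has values in $\{0,\pm1\}$. A *$T$-flow* is a flow whose boundary is an odd integer on $T$ and an even integer elsewhere. The support of a unit $T$-flow is a $T$-join. The average over an index $i$ is written $\operatorname{avg}_i$.

Section 2 collects tools about flows. Section 3 reduces Theorems 5 and 6 to a statement about a bounded number of $T$-flows, and divides its proof into four steps. Sections 4, 5 and 6 carry out the first three steps. Section 7 gives the last step and the final analysis.

## 2. Thin trees and flows

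**Thin tree theorem** [17]. There is an integer $C_0$ such that every $k$-edge-connected graph $G$ has a spanning tree $R$ with $d_R(S)\le (C_0/k)\,d_G(S)$ for all $S$.

By scaling, if $x$ is rational and all cuts have capacity at least $\gamma$, there is a spanning tree with $d_R\le(C_0/\gamma)d_x$. We also use the facts below, see [19].

**(F1)** If $\beta(V)=0$ and $|\beta(S)|\le d_x(S)$ for all $S$, then $\beta=\partial f$ for a flow with $|f|\le x$. This flow can be chosen integral if $\beta$ and $x$ are integral.

**(F2)** For a laminar family $\mathcal L$, the map $f\mapsto(\partial f(S))_{S\in\mathcal L}$ has a totally unimodular matrix. This has three consequences.

- A flow with $|f|\le1$ can be rounded to a unit flow so that each $\partial f(S)$, $S\in\mathcal L$, is rounded up or down.
- Any edge set carries a flow with values $\pm1$ and $|\partial f(S)|\le1$ for $S\in\mathcal L$.
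- A unit flow with boundary $\mu\beta$, where $\mu$ is a positive integer and $\beta$ is integral, is a sum of $\mu$ edge-disjoint unit flows with boundary $\beta$.

**(F3)** (Edmonds & Johnson [10].) If all $T$-cuts have capacity at least $1$, there is a random $T$-join $J$ with $\Pr(e\in J)\le x_e$ for all $e$.

**(F4)** (Mader [16].) A node of even degree that meets no bridge can be split off completely, preserving the edge-connectivity between any two other nodes.

**Lemma 2.1.** Suppose that $\beta(S)$ is an even integer whenever $d_G(S)<r$. Let $v$ have even degree less than $r$ and meet no bridge. Then $v$ can be split off so that the same condition holds on $V\setminus\{v\}$.

**Proof.** Consider the classes of the relation "the edge-connectivity between $u$ and $w$ is at least $r$". A set with $d_G(S)<r$ is a union of classes. A Gomory–Hu tree shows that the complement of a class is a disjoint union of such sets. So the hypothesis says exactly that $\beta$ is even on every class. The node $v$ is a class by itself, and (F4) preserves the others. □

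The next lemma is related to the modular orientation theorems of [15]. The use of thin trees for such flows goes back to Goddyn [11].

**Lemma 2.2.** Let $y$ be rational capacities. Suppose that $\beta(S)$ is an even integer whenever $d_y(S)<2C_0$. Then there is a flow with $|f|\le y$ and $\partial f\equiv\beta \pmod 2$.

**Proof.** Represent $y$ by an Eulerian graph whose edges all have the same small capacity, and use induction on $|V|$. The case $|V|=1$ is trivial. Let $X$ be a minimal nonempty set with $d_y(X)<2C_0$, possibly $X=V$. If $X$ is a single node, apply Lemma 2.1 and induction.

Otherwise contract $X$ and apply induction. The boundary still missing on $X$ has an even sum. By minimality, all cuts inside $X$ have capacity more than $C_0$. So $X$ has a spanning tree whose cuts are at most these capacities. Modulo 2, the missing boundary is that of a flow on this tree with values in $[-1,1]$. By (F1), this boundary can be realized within the capacities inside $X$. □

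**Lemma 2.3.** Let $\Gamma$ be a graph on $V$ with $d_\Gamma\le C d_x$. Let $u_1,\dots,u_m$ be flows on $\Gamma$ with $\operatorname{avg}_i u_i(a)^2\le\eta^2$ on every edge $a$. Then there are flows $h_i$ on $G$ with $\partial h_i=\partial u_i$ and $\operatorname{avg}_i|h_i|\le C\eta x$.

**Proof.** Give $\mathbb R^m$ the inner product $\langle z,z'\rangle=\operatorname{avg}_i z_iz_i'$. A finite Euclidean metric is a nonnegative combination of cut metrics. So for every $\pi:V\to\mathbb R^m$,
$$\sum_v\langle\partial u(v),\pi(v)\rangle\le\eta\sum_{vw\in\Gamma}\|\pi(v)-\pi(w)\|\le C\eta\sum_{vw\in E}x_{vw}\|\pi(v)-\pi(w)\|.$$
The right side is the support function of the compact convex set $\{\partial h:\|h(e)\|\le C\eta x_e \text{ for all } e\}$. Hence $\partial u$ lies in this set. Finally, $\operatorname{avg}_i|h_i(e)|\le\|h(e)\|$. □

The following lemma uses rounding one binary digit at a time, as in [14].

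**Lemma 2.4.** For all $m$ and $\varepsilon>0$ there is $\lambda$ with the following property. Every $\lambda$-edge-connected graph $G$ has a subgraph $H$ with $d_H\le\varepsilon d_G$ such that, whenever $f_1,\dots,f_m$ are flows on $G-E(H)$ with integral boundaries and $\sum_i|f_i|\le1$, the graph $G$ has edge-disjoint unit flows with the same boundaries.

**Proof.** Remove thin trees one after another. This shows that a graph of sufficiently high edge-connectivity has a spanning subgraph of any prescribed edge-connectivity that takes at most a prescribed fraction of each cut. Put $c=2m(2m+1)+1$. For large $\lambda$ we can therefore find spanning subgraphs $H=H_1\supseteq\dots\supseteq H_{m+1}$ and a spanning tree $R$ with
$$d_H\le\varepsilon d_G,\qquad d_{H_{i+1}}\le\tfrac12 d_{H_i},\qquad c\,d_R\le d_{H_{m+1}}.$$
Each of the disjoint graphs $H_i-E(H_{i+1})$ has cuts at least $c\,d_R$. Root $R$, and let $\mathcal L$ be the family of node sets below its edges.

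Each edge of $G-E(H)$ has $2m+1$ options: it is unused, or it carries $+1$ or $-1$ for one index $i$. Give the options probabilities whose mean flows are the $f_i$. Approximate these by multiples of $2^{-n}$, with $n$ so large that each $\partial f_i(S)$ changes by at most $1$.

For $j=n,\dots,1$ do the following. At each edge, pair up the options whose probabilities are odd multiples of $2^{-j}$; their number is even. For each of the $m(2m+1)$ pairs of options, use (F2) to give signs to the edges where this pair occurs. Move probability $2^{-j}$ within the pair, in the direction given by the sign. Each pair changes $\partial f_i(S)$, for $S\in\mathcal L$, by at most $2\cdot2^{-j}$.

We end with edge-disjoint unit flows. The error $\beta_i$ in the $i$-th boundary is integral, and $|\beta_i(S)|\le c$ for $S\in\mathcal L$. So it is the boundary of a flow on $R$ bounded by $c$, and $|\beta_i(S)|\le c\,d_R(S)$ for every $S$. By (F1), a unit flow in $H_i-E(H_{i+1})$ corrects it. □

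**Lemma 2.5.** For all $b,\zeta>0$ there are $p$ and $a>0$ with the following property. If a nonnegative matrix has entries at most $a$, and row and column sums at most $b$, then its columns can be divided into $p$ classes so that each row has sum at most $\zeta$ in each class.

**Proof.** Harvey [12] proved that for $b\ge4a$ the columns can be signed so that every signed row sum is $O(\sqrt{ab\log(b/a)})$ in absolute value. Divide the columns by sign, and repeat in each part, to depth $s$. As $a\to0$, the row sums in each class are at most $2^{-s}b+o(1)$. □

## 3. The packing

An optimal fractional packing may need many different $T$-joins. The theorem below says that, at a small loss, all of them can be replaced by a bounded number of $T$-flows.

**Theorem 3.1.** For all $\gamma,\varepsilon\in(0,1]$ there is $m$ with the following property. Let $x$ be rational capacities such that every cut has capacity at least $\gamma$ and every $T$-cut has capacity at least $1$. Then there are $T$-flows $f_1,\dots,f_m$ with $\operatorname{avg}_i|f_i|\le(1+\varepsilon)x$.

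We first derive the main results from it. Fix a rational $\varepsilon\in(0,1/20)$. When $T=\emptyset$, we allow any number of copies of the empty $T$-join.

**Lemma 3.2.** Let $\gamma\in(0,1]$, and let $r$ be rational and large in terms of $\gamma$ and $\varepsilon$. Suppose that $G$ is $\gamma r$-edge-connected and every $T$-cut has at least $r$ edges. Let $\beta$ be integral, with $|\beta(S)|\le2\varepsilon d_G(S)$ for all $S\subseteq V$. Then $G$ has at least $(1-6\varepsilon)r$ $T$-joins and a unit flow with boundary $\beta$, all pairwise edge-disjoint.

**Proof.** Take $m$ from Theorem 3.1, and take $H$ from Lemma 2.4 for $m+1$ flows. The graph $G'=G-E(H)$ keeps at least a fraction $1-\varepsilon$ of every cut. By (F1), it has a flow $f_0$ with boundary $\beta$ and $|f_0|\le3\varepsilon$.

Apply Theorem 3.1 to $G'$ with all capacities equal to $1/((1-\varepsilon)r)$, and put $\mu=\lfloor(1-5\varepsilon)r/m\rfloor$. Then
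$$|f_0|+\sum_{i=1}^m|\mu f_i|\le3\varepsilon+\frac{(1-5\varepsilon)(1+\varepsilon)}{1-\varepsilon}\le1.$$
Lemma 2.4 makes these $m+1$ flows unit and edge-disjoint. By (F2), each of the last $m$ splits into $\mu$ unit $T$-flows. This gives $m\mu\ge(1-6\varepsilon)r$ $T$-joins. □

With $\beta=0$, and $r=\tau$ or $r=k$, this proves Theorem 6. The extra flow lets us deal with small cuts.

**Proof of Theorem 5.** If all $T$-cuts have the same parity, then all other cuts are even. Indeed $d_G(S)\equiv d_G(S\triangle\{t\})+d_G(\{t\}) \pmod 2$ for $t\in T$. Fix a large integer $r$ and put $k=\lceil(1-11\varepsilon)r\rceil$. We prove by induction on $|V|$ that there are $k$ disjoint $T$-joins whenever all $T$-cuts have at least $r$ edges and all other cuts are even.

Assume $|V|\ge2$. Let $X$ be a minimal nonempty set with $d_G(X)\le\varepsilon^2r$, possibly $X=V$. Then $|X\cap T|$ is even. If $X$ is a single node, split it off by Lemma 2.1, with $\beta$ the indicator of $T$. This is possible because $G$ has no bridge, and it preserves the parities of cuts. Induction then applies.

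Now let $|X|\ge2$. By induction there are $k$ disjoint $(T\setminus X)$-joins after contracting $X$. Each uses an even number of edges of $\delta(X)$. Fix $z\in X$. It is enough to find in $G[X]$ a path to $z$ from the inner end of each edge of $\delta(X)$, together with $k$ $(T\cap X)$-joins, all edge-disjoint.

Put $b=d_G(X)$. Let $\beta(v)$ be the number of edges of $\delta(X)$ at $v\in X$, decreased by $b$ when $v=z$. A unit flow in $G[X]$ with boundary $\beta$ supplies the required paths. Such a flow exists by Menger's theorem and the minimality of $X$.

Among the real flows in $G[X]$ with boundary $\beta$ and $|f|\le1$, choose one that minimizes $\sum_e\max(|f(e)|-\varepsilon,0)$. Linear programming duality gives a potential $\pi$ on $X$ with two properties:

- an edge whose ends have equal potential has $|f(e)|\le\varepsilon$;
- any other edge carries at least $\varepsilon$ towards its end of lower potential.

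So at most $b/\varepsilon$ edges of $G[X]$ leave any set $\{\pi\ge s\}$. Each level set $Y$ of $\pi$ therefore has $d_G(Y)\le2b/\varepsilon+b\le3\varepsilon r$.

Split each $Y$ repeatedly along internal cuts with fewer than $\varepsilon^2r/4$ edges. If this produces $n\ge2$ pieces, the minimality of $X$ gives $n\varepsilon^2r<3\varepsilon r+n\varepsilon^2r/2$, so $n<6/\varepsilon$. Hence every final piece $P$ has $d_G(P)\le5\varepsilon r$, and $G[P]$ is $\varepsilon^2r/4$-edge-connected or a single node. It follows that $|P\cap T|$ is even, and that the $(T\cap P)$-cuts of $G[P]$ have at least $(1-5\varepsilon)r$ edges.

As $r$ is large, each $G[P]$ has a rooted spanning tree $R_P$ with $d_{R_P}\le\varepsilon d_{G[P]}$. Use (F2) to round the part of $f$ on edges between pieces to a unit flow $\hat f$. Here the laminar family consists of the pieces and the sets below the edges of the trees $R_P$. The net outflow of $P$ is the integer $\beta(P)$, so it does not change.

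Let $\beta_P$ be the restriction of $\beta-\partial\hat f$ to $P$. It is integral, and for $S\subseteq P$,
$$|\beta_P(S)|\le\varepsilon d_{G[P]}(S)+d_{R_P}(S)\le2\varepsilon d_{G[P]}(S).$$
Lemma 3.2 gives, in each piece, a unit flow with boundary $\beta_P$ and at least $(1-6\varepsilon)(1-5\varepsilon)r$ joins, hence at least $k$. The flows, together with $\hat f$, give the paths. The joins of the different pieces combine into $k$ disjoint $(T\cap X)$-joins. □

It remains to prove Theorem 3.1. We may cap all capacities at $1$. We may also replace each node by a path of edges of capacity $1$, with one node for each incident edge. If the original node was in $T$, exactly one node of its path is put in $T$. The hypotheses are preserved, and $T$-flows of the new graph contract to $T$-flows of the old one. So we assume that $|V|\ge2$ and
$$d_x(\{v\})\le3\quad\text{for every node } v.$$
The flows are constructed as follows.

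**Construct $T$-flows**

Step 1. Find a thin auxiliary tree that records all cuts of small capacity.

Step 2. Reroute the capacities so that only boundedly many kinds of edges cross each tree edge.

Step 3. Find boundedly many flows that, on average, have almost the right parity across each tree edge.

Step 4. Correct the parities with a small amount of extra capacity.

## 4. Finding the tree in Step 1

Let $F$ be a tree whose node set contains $V$. An edge of $G$ *crosses* the tree edges on the path between its ends. The *load* of a tree edge is the total capacity of the edges that cross it. For a map $\varphi:V(F)\to V$, let $\varphi(F)$ be the graph on $V$ with an edge $\varphi(u)\varphi(v)$ for each edge $uv$ of $F$.

**Proposition 4.1.** For every $K\ge1$ there is an integer $C=C(\gamma,K)$ with the following property. There are a tree $F$ whose node set contains $V$, a map $\varphi:V(F)\to V$ that fixes $V$, and a set of edges of $F$ called *plugs*, such that:

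(a) $d_{\varphi(F)}\le Cd_x$;

(b) every plug has load at most $C$;

(c) every edge of $F$ at a node of $V$ is a plug, and the other nodes have degree at most three;

(d) if $Q$ is a component of $F$ minus its plugs and $d_x(S)\le K$, then $\varphi$ maps all but at most $C$ nodes of $Q$ to the same side of $\delta(S)$.

In this section the constants in $O(\cdot)$ depend only on $\gamma$ and $K$. We begin with a hierarchy in the spirit of the decompositions of [18] and [7].

Put $K'=16K$ and define a laminar family $\mathcal H$, starting from $V$. For $X\in\mathcal H$ with $|X|\ge2$, consider the partitions of $X$ into at least two sets $Y$ with $d_x(Y)\le K'$. The partition into single nodes is one of them. Choose one that minimizes $\sum d_x(Y)^2$, and make its members the *children* of $X$. A set is *split* by $S$ if it meets both $S$ and $V\setminus S$.

**Lemma 4.2.** Let $X\in\mathcal H$.

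(i) The two parts of any bipartition of $X$ are joined by capacity at least $\gamma/4$.

(ii) If $d_x(S)\le K$, then all but $O(1)$ children of $X$ lie on the same side of $\delta(S)$.

**Proof.** Take a bipartition of $X$. Let $c$ be the capacity between its parts, and let $b_1\le b_2$ be their capacities to $V\setminus X$. We claim that $b_1\le3c$. This is trivial for $X=V$. Otherwise, if $c<b_1/3$, then $b_i+c\le K'$ for $i=1,2$, and
$$(b_1+c)^2+(b_2+c)^2<(b_1+b_2)^2.$$
This contradicts the choice made at the parent of $X$. Since $b_1+c\ge\gamma$, we obtain (i).

By (i), the set $S$ in (ii) splits at most $4K/\gamma$ children. In each split child, move the part with less capacity to the outside of that child over to the side of the other part. By the claim, this divides $X$ into two unions of children joined by capacity at most $4K$. If one union is empty, we are done. Otherwise the claim for $X$ shows that one of them, say $A$, has $d_x(A)\le16K$. We could replace the children inside $A$ by $A$ itself, so $\sum_{Y\subseteq A}d_x(Y)^2\le(16K)^2$. Thus $A$ contains at most $(16K/\gamma)^2$ children. □

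The *level* of an edge is the smallest set in $\mathcal H$ that contains both its ends. Let $R$ be a tree on $V$ with $d_R=O(d_x)$. Given $S$, call $X\in\mathcal H$ *special* if it has at least two split children, or if it is the level of an edge of $R$ that is cut by $S$.

The split sets form a rooted tree. Its leaves are disjoint sets, so by Lemma 4.2(i) there are at most $4d_x(S)/\gamma$ leaves. Therefore
$$\text{the number of special sets is } O(d_x(S)).\tag{1}$$

**Lemma 4.3.** There is a tree $F_0$ on $V$, not necessarily a subgraph of $G$, such that $d_{F_0}=O(d_x)$ and every set in $\mathcal H$ induces a subtree.

**Proof.** Take a spanning tree $R$ with $d_R\le(C_0/\gamma)d_x$. For some $h=O(1)$, at most $h$ edges of $R$ leave any $X\in\mathcal H$, and $R[X]$ has at most $h$ components. We first show how to choose a representative of a weight function.

*Claim.* Let $w\ge0$ be a nonzero weight function on $X\in\mathcal H$. There are a node $p$, in a component of $R[X]$ of positive weight, and a set $Z\in\mathcal H$ with $Z\subseteq X$ and $w(Z)\ge w(X)/(2h)$, with the following property. For every $S$, either some set between $Z$ and $X$ inclusive is special, or the side of $\delta(S)$ containing $p$ has weight at least $w(X)/(3h^2)$.

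To prove this, restrict $w$ to a heaviest component $\Omega$ of $R[X]$, and scale its total to $1$. Let $Z\subseteq X$ be a minimal set in $\mathcal H$ of weight more than $2/3$. If $Z$ is a single node, take that node as $p$.

Otherwise, contract in $\Omega$ its intersection with each child of $Z$, and also each component of $\Omega-Z$. The resulting graph is connected. Its degrees are at most $h$ and its node weights are at most $2/3$. Take a spanning tree of it, and a node $y$ whose removal from that tree leaves components of weight at most $1/2$. One of these components, $B$, has weight at least $1/(3h)$. Let $e$ be the edge joining $y$ to $B$, and let $p$ be an end of $e$ in $Z$.

Suppose that no set between $Z$ and $X$ is special. If $Z$ is not split, the side of $p$ has weight more than $2/3$. If $Z$ is split, then all edges of $R[X]$ cut by $S$ lie inside one child $Y$ of $Z$. If $Y$ corresponds to $y$, all of $B$ is on the side of $p$. If not, remove $Y$ from the spanning tree. The component containing $y$ is on the side of $p$, and it has weight at least $1/2$. Undoing the scaling proves the claim.

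Now take $X\in\mathcal H$ with $|X|\ge2$. The edges of $R$ of level $X$ form a graph on the children of $X$. Put a maximal forest of this graph into $F_0$. Its components divide $X$ into at most $h$ *regions*.

By Lemma 4.2(i), there is a tree on the regions in which adjacent regions $A,B$ are joined by capacity at least $\gamma/(4h^2)$. For each such pair, weight the nodes of $A$ by their capacity to $B$, and let $p\in A$ be the representative. Choose $p'\in B$ in the same way, and add the edge $pp'$ to $F_0$. Doing this for all $X$ gives a tree in which every set of $\mathcal H$ induces a subtree.

Fix $S$. We must count the added edges that $S$ cuts. Call an added edge *exceptional* if, for one of its two representatives, some set between $Z$ and $X$ is special. A special set $U$ accounts for at most $h$ such edges with $X=U$. If $Z\subseteq U\subsetneq X$, then capacity at least $\gamma/(8h^3)$ between $A$ and $B$ leaves $U$. Different pairs $A,B$ have disjoint sets of connecting edges, and $d_x(U)\le K'$. So $U$ accounts for $O(1)$ exceptional edges. By (1), there are $O(d_x(S))$ in all.

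Suppose that $pp'$ is cut and is not exceptional. Then $X$ is not special, so one of the two regions, say $B$, is not split. By the claim, $S$ cuts at least a fraction $1/(3h^2)$ of the capacity between $A$ and $B$. So the number of these edges is also $O(d_x(S))$. □

The loads of $F_0$ may be large. We reduce them by moving edges.

**Proof of Proposition 4.1.** Let $h=O(1)$ now bound the number of edges of $F_0$ that leave a set in $\mathcal H$. Define
$$M_1=0,\qquad M_{k+1}=h^2(M_k+K'+1).$$
Start with $F_0$ and process the sets $X\ne V$ of $\mathcal H$, each one before its children.

When $X$ is reached, it still induces $F_0[X]$. The edges of the current tree that leave $X$ are its *legs*; there are at most $h$. The *foot* of a leg is its end in $X$. Its *branch* is the set of nodes of $V$ that it separates from $X$. The *spread* is the total capacity joining different branches.

**Process $(X)$**

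Step 1. While $X$ has $k\ge2$ legs and spread more than $M_k$, perform the following *slide*. Choose legs $e,e'$ whose branches are joined by capacity more than $M_k/h^2$. Subdivide $e$ by a new node $z$, and let $\varphi(z)$ be the foot of $e$. Detach $e'$ from its foot and attach it to $z$.

Step 2. Subdivide each remaining leg by a new node, which $\varphi$ maps to the foot. Declare the part at the foot to be a plug.

When a leg is subdivided, its outer part keeps its identity, and remains a plug if it was one. The part at the foot is a new edge. Processing $X$ does not change the bipartition of $V$ defined by a tree edge, unless that edge has both ends in $X$.

Let $F$ be the final tree. A plug has load at most $M_h+K'$ when it is created, and its load never changes. This gives (b). Property (c) holds because all single nodes get processed.

Every edge of $F$ that is not a plug joins two nodes created while processing children of one common set. So each component $Q$ in (d) is either a node of $V$, or consists of nodes created at the children of a single set $X$. At most $2h$ nodes are created at each child, and $\varphi$ maps them into that child. Lemma 4.2(ii) now gives (d).

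To prove (a), fix $S$. Call a slide *bad* if $S$ separates its two feet. Then $d_{\varphi(F)}(S)$ is at most $d_{F_0}(S)$ plus the number of bad slides.

Define special sets using $F_0$ in place of $R$. By (1), the split sets can be partitioned into $O(d_x(S))$ chains $X_0\supset\dots\supset X_n$, where each set is a child of the preceding one and only $X_n$ is special. Two consecutive bad slides along a chain form an *ascent* if the second leaves at least as many legs as the first. A chain with $j$ ascents has at most $h(j+1)$ bad slides. So it suffices to show that there are at most $d_x(S)$ ascents.

Consider an ascent whose first slide is at $X_a$ and leaves $k$ legs. The second slide starts from at least $k+1$ legs, so it takes place at some $X_b$ with $b>a$. When the processing of $X_a$ ends, the spread is at most $M_k$. From then until the second slide, the following holds along the chain:

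> the nodes of $X_a$ in any branch lie on the same side of $\delta(S)$ as the foot of its leg.

This is vacuous at first, and slides that are not bad preserve it. In passing from $X_s$ to $X_{s+1}$, a new branch consists of a component of $F_0[X_s]-X_{s+1}$, together with the old branches whose feet lie in that component. Since $X_s$ is not special, this component and the new foot are on the same side. So the statement is preserved here too.

The two branches in the second slide are joined by capacity more than $M_{k+1}/h^2=M_k+K'+1$. Edges with both ends outside $X_a$ contribute at most $M_k$, because the branches of $X_a$ are never divided later. Edges leaving $X_a$ contribute at most $K'$. So edges with both ends in $X_a\setminus X_b$ contribute more than $1$.

By the displayed statement, these edges are all in $\delta(S)$. Their levels are therefore among $X_a,\dots,X_{b-1}$. Different ascents have disjoint ranges of levels, so there are at most $d_x(S)$ ascents. □

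## 5. Rerouting the capacities in Step 2

In this section and the next, $F$ is any rooted tree and $x$ gives capacities to pairs of its nodes. Pairs of positive capacity are called edges, and parallel edges are merged. We write $x+\eta F$ for $x$ together with capacity $\eta$ on every tree edge.

We say that $x'$ *routes* in $y$ if each edge of $x'$ can be replaced by weighted walks between its ends, with total weight equal to its capacity, so that all the walks together respect $y$. We call $x'$ an *$\eta$-substitute* for $x$ if
$$x'\text{ routes in }x+\eta F\qquad\text{and}\qquad d_x\le d_{x'}+\eta\, d_F.$$
The errors $\eta$ add when substitutions are composed. The basic example is to move ends of edges along $F$, so that the capacity moved over each tree edge is at most $\eta$.

We often *collect* a set of ends. We carry them in one direction along a path, or upwards in a subtree, and deposit them whenever the capacity being carried reaches $\eta$. Any remainder is deposited at the last node. Ends of total capacity $W$ are thus collected at no more than $W/\eta+1$ nodes, with error $\eta$.

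**Lemma 5.1.** For all $W,\eta>0$ there is $q$ such that, if $F$ is a path with loads at most $W$, then $x$ has an $\eta$-substitute in which at most $q$ edges cross each edge of $F$.

**Proof.** Number the nodes along the path and regard edges as intervals. Put $B=\eta/8$, $L=\lceil W/B\rceil$ and $\eta'=\eta/(6L)$. We prove the following statement by induction on $\ell\le L$. Its last case gives the lemma.

> If the loads are at most $\ell B$, there is $x'$ with boundedly many edges across each path edge, such that $d_x\le d_{x'}+3\ell\eta' d_F$. Moreover, $x'$ together with an edge of capacity $4B$ between the two ends of $F$ routes in $x+(4B+3\ell\eta')F$.

The case $\ell=0$ is trivial. For $\ell>0$, let $p_0$ be the first node. Let $p_{j+1}$ be the last node $p>p_j$ such that the edges containing $[p_j,p]$ have capacity at least $B$. If there is no such node, put $p_{j+1}=p_j+1$. Call the intervals $[p_j,p_{j+1}]$ *segments*.

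An edge is *inner* if it is properly contained in a segment, and *outer* otherwise. The inner edges have loads at most $(\ell-1)B$. An outer edge is *long* if it contains two consecutive segments. A long edge that crosses a given path edge in the $j$-th segment contains $[p_i,p_{i+1}+1]$ for some $i$ with $j-2\le i\le j+1$. So the long edges have loads less than $4B$.

Consider the ends of outer edges strictly inside a segment. Their total capacity is at most $2LB$. Collect the left ends rightwards and the right ends leftwards, within the segment, with total error $2\eta'$. This only shortens edges. Let $Q$ consist of the nodes $p_j$ and the collection points. Each segment has boundedly many nodes of $Q$. An outer edge that is not long overlaps at most three segments, so boundedly many of these cross any path edge. Put them in $x'$.

The inner edges with a node of $Q$ in their interior have bounded total capacity in each segment. Collect their ends within the segment, with error $\eta'$, and put them in $x'$.

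Every other inner edge lies between two consecutive nodes of $Q$. Apply induction to each such interval, and add the results to $x'$. The induction also supplies an edge of capacity $4B$ between each two consecutive nodes of $Q$. Call these edges the *track*.

Finally, put into $x'$ the long edges subdivided at all nodes of $Q$. Subdividing decreases no cut. We route the subdivided edges on the track, which leaves the long edges themselves unused. Together with the unused part of the track, they have load exactly $4B$ on every path edge. Directed from left to right, they form a flow of value $4B$ between the ends of $F$. This routes the required extra edge. □

We now return to trees. The *top* of an edge is the highest node on its tree path. The top divides this path into two *halves*, one of which may be empty. A *port* is a pair $(t,u)$ with $u\neq t$ such that some edge has top $t$ and end $u$. It crosses the tree edges between $t$ and $u$.

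**Proposition 5.2.** For all $W,\eta>0$ there is $q$ such that, if the loads are at most $W$, then $x$ has an $\eta$-substitute in which at most $q$ ports cross each tree edge.

**Proof.** Put $\eta_1=\eta/6$. We partition the tree edges into *windows*, each with a highest edge called its *entry*. The edges at the root are entries. The window of an entry $a$ consists of $a$ and all tree edges $b$ below it such that capacity at least $\eta_1$ crosses both $a$ and $b$. The other edges immediately below the edges of a window are the entries of its *child windows*. A window is a subtree with at most $\ell=W/\eta_1+1$ lower leaves.

If a half crosses at least two entries, move its end up to the upper node of the second entry. A half whose end moves over a tree edge $b$ used to cross both the entry of the window of $b$ and the entry of the parent window. So the error is less than $\eta_1$.

Now every half that crosses an entry ends in the window of that entry. In each window, collect these ends upwards, as far as the lower node of the entry. This has error $\eta_1$, and it places them at no more than $\ell$ nodes, called *portals*. Neither operation increases a load or changes a top.

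Consider the edges all of whose nonempty halves begin with an entry. They give at most $\ell$ ports across any tree edge, and we leave them alone.

Every other edge has its top at the lower node of an edge of some window $\omega$, and it crosses an edge of $\omega$. We say that it *belongs* to $\omega$. Its ends are lower nodes of edges of $\omega$, or portals of child windows. List these possible ends in depth-first preorder, visiting entries first at each node. Join consecutive ones to form a path $P_\omega$.

The edges belonging to $\omega$ have loads at most $(\ell+1)W$ on $P_\omega$. To see this, group each node $v$ of $\omega$ with the portals of the child windows attached at $v$. The groups are intervals of $P_\omega$, and each edge joins two different groups. Take an edge of $P_\omega$ whose first node is in the group of $v$. Any edge across it crosses either the parent edge of $v$, or an edge of $\omega$ that joins the nodes up to $v$ to the later nodes. Edges of the latter kind lead to disjoint subtrees, so there are at most $\ell$ of them.

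Apply Lemma 5.1 on each $P_\omega$, with error $\eta_1$. The nodes below a tree edge form an interval in the preorder, so at most two edges of $P_\omega$ cross it. This can only happen when $\omega$ is its window or the parent window. Hence these substitutions have total error at most $4\eta_1$ on $F$. They produce boundedly many edges, and therefore boundedly many ports, across each tree edge. □

## 6. Finding the flows in Step 3

Let $T$ be an even set of nodes of $F$, and let $X_a$ be the set of nodes below a tree edge $a$. The *defect* $\operatorname{def}_a(f)$ of a flow is the distance from $\partial f(X_a)-|T\cap X_a|$ to the nearest even integer. For an edge set $J$, we call $a$ *defective* if $|T\cap X_a|$ and the number of edges of $J$ crossing $a$ have different parities.

**Proposition 6.1.** For all $W,q,\delta>0$ there is $m$ with the following property. Suppose that the loads are at most $W$ and at most $q$ ports cross each tree edge. Let $J$ be a random edge set with $\Pr(e\in J)\le x_e$. Then there are flows $f_1,\dots,f_m$ with $\operatorname{avg}_i|f_i|\le x$ and
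$$\operatorname{avg}_i\operatorname{def}_a(f_i)\le\Pr(a\text{ is defective for }J)+\delta\quad\text{for every tree edge }a.$$

We first treat the case of a gap, where every capacity is either at least $\theta$ or less than a much smaller $\theta'$. An edge is *heavy* if its capacity is at least $\theta$ or one of its ends is its top. The other edges are *light*.

For each port $(t,u)$ we introduce an auxiliary edge $tu$, called its *stub*. Heavy edges and stubs are called *links*. At most $q'=\lceil W/\theta+2q\rceil$ links cross any tree edge.

### Processing one node

Fix a node $t$. A *configuration* at a child $c$ of $t$ is a set consisting of links that cross $tc$ and of edges whose top is in the subtree of $c$. It determines which tree edges at or below $tc$ are defective. A link is *new* if its top is $t$, and *old* if its top is higher. The *state* of a configuration is its set of new links. There are at most $2^{q'}$ states at $c$.

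In this subsection, $J$ consists of a fixed set of old links and a random set of edges whose tops are in the subtree of $t$. Put $y_e=\Pr(e\in J)$. Replace the light edges of $J$ with top $t$ by stubs, including a stub when an odd number of these edges use its port. This changes no defect. It gives a random configuration $J_c$ at each child $c$.

Let $n(a)$ be the number of new links that cross a tree edge $a$. A distribution on the states at $c$ is *$\alpha$-feasible* if it is the distribution of the state of a random configuration $J'$ that has the same old links as $J_c$ and satisfies:

- $\Pr(e\in J')=\Pr(e\in J_c)$ for each edge $e$ with top in the subtree of $c$;
- $\Pr(e\in J')\le\Pr(e\in J_c)+\alpha$ for each new link $e$;
- $\Pr(a\text{ is defective for }J')\le\Pr(a\text{ is defective for }J_c)+\alpha n(a)$ for each $a$ at or below $tc$.

A distribution within total variation distance $\alpha'$ of an $\alpha$-feasible one is $(\alpha+\alpha')$-feasible. To see this, couple the two states and overwrite the new links whenever they differ.

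**Lemma 6.2.** For all $q',W',\alpha>0$ there are $M$ and $\theta''>0$ with the following property. Suppose that the light edges with top $t$ have $y_e\le\theta''$, and that their total $y$-value across each $tc$ is at most $W'$. Then, on a uniform probability space with $M$ points, there are a random set $Z$ of new links and a random flow $g$ on these light edges such that:

(a) the state that $Z$ gives to each child has an $\alpha$-feasible distribution;

(b) $\mathbb E|g(e)|\le y_e$;

(c) for each port with top $t$, let $n\in\{0,1\}$ indicate whether its stub is in $Z$. The expected distance from the net outflow of $g$ at this port to $n+2\mathbb Z$ is at most $\alpha$.

**Proof.** We use a local form of swap rounding [5], together with repeated halving by the local lemma, as in [2]. Put $\eta=\alpha/(6+8q')$.

Call two children adjacent if a new heavy edge joins their subtrees. This graph has maximum degree at most $q'$, and distances between children refer to it. An *assignment* gives a state to every child. A heavy edge between two children is *mismatched* if it lies in exactly one of their states. A list of assignments is *$\rho$-good* if the frequencies of the states at each child are $\rho$-feasible, and each edge is mismatched in at most a fraction $\rho$ of the list.

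*Merging two assignments.* Suppose that each child $c$ has configurations $J_1,J_2$ that realize its two states. Enlarge each by its defective tree edges at or below $tc$. In the enlarged sets, a node in the subtree of $c$ has odd degree exactly when it is in $T$. Conversely, this degree condition forces the tree edges present to be the defective ones.

The symmetric difference of the enlarged sets therefore decomposes into *pieces*. Each piece is a cycle, or a path whose two end edges leave the subtree. These end edges are new links or the tree edge $tc$. Use a fixed rule for the decomposition. Two pieces at different children are neighbours if they share a heavy edge, so a piece has at most two neighbours.

Toss a fair coin for each piece. Each piece then follows the majority of the coins of the pieces within distance $L$ of it. A tie is settled by the coin of the first of these pieces, in an order determined by their children and end edges. The outcome decides whether we use $J_1$ or $J_2$ on that piece.

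By symmetry, each decision is fair. So for every edge or link, and for every defect, its probability in the output is the average of its two input indicators.

The balls around two neighbouring pieces either coincide, or share at least $L$ pieces while each has at most one more. So the two decisions differ with probability $O(L^{-1/2})$. If an edge is mismatched in exactly one input, it is mismatched in the output with probability $1/2$. In all cases, the probability of a mismatch exceeds the average of the input indicators by at most $O(L^{-1/2})$.

*Obtaining a short list.* By approximating the distribution of $J$, we get an $\eta$-good list whose length is an arbitrarily large power of two. We show how to halve a $\rho$-good list of length $2n$.

Independently for every child and every position, draw a configuration from the witness of feasibility, conditioned on the listed state. Merge the assignments in pairs, with $L=\lceil n^{1/4}\rceil$. The $n$ merges are independent, and the expected state frequencies are $\rho$-feasible.

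Say that a child fails if the frequency of one of its states, or of a mismatch at one of its edges, differs from its expectation by more than $n^{-1/3}$. By Hoeffding's inequality, this has probability at most $2(2^{q'}+q')e^{-2n^{1/3}}$. The event depends only on choices made within distance $L+1$. It is therefore independent of all but $(q'+1)^{2L+2}$ other failures. For $n$ large in terms of $q'$, the local lemma [3] gives an outcome with no failure. The new list is $(\rho+O_{q'}(n^{-1/8}))$-good.

These errors are summable over the powers of two. So we reach a $2\eta$-good list of length $2^s$, where $s$ depends only on $q'$ and $\eta$.

*Obtaining a locally determined random assignment.* Draw configurations for this list as before. Merge them along a complete binary tree of depth $s$, using a large constant $L$. The result is one random assignment. Its state distributions are $2\eta$-feasible, and its mismatch probabilities are at most $3\eta$.

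In each merge, a child influences the others only through the end edges and the coins of its path pieces. Make all its own random choices in advance. Then these data are a function of the earlier decisions for its path pieces. Call this function the *table* of the child. The tables are independent, and the number of possible tables is bounded in terms of $q'$ and $s$. The final state of a child is determined by the tables within distance $R=sL$ of it.

Round the distribution of each table, within its support, to probabilities that are multiples of $1/N$. Choose the constant $N$ so that the joint distribution in any ball of radius $R+1$ changes by at most $\eta$. The state distributions are now $3\eta$-feasible, and the mismatch probabilities are at most $4\eta$. Each table can be generated from a uniform seed in $\{1,\dots,N\}$.

*Sharing the seeds.* Put $\Delta=(q'+1)^{2R+2}$. Colour the children with $\Delta$ colours, so that any two within distance $2R+2$ differ.

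From now on $u$ and $v$ denote ports with top $t$, and we regard a light edge as joining its two ports. Let $B(u)$ be the ball of radius $R$ around the child whose subtree contains the lower node of $u$. Consider the matrix
$$A_{u,c}=\sum_{v:\ c\in B(v)}y_{uv},$$
where the sum is over light edges. Its entries are at most $q'\Delta\theta''$, and its row and column sums are at most $\Delta W'$.

Let $\zeta>0$ be a small constant. If $\theta''$ is small enough, Lemma 2.5 divides the children into boundedly many classes, with each row sum at most $\zeta/\Delta$ in each class. Refine the colouring by these classes. Call two ports *dependent* if their balls have a colour in common. For any ports $u,u'$ we then have
$$\sum_{v\text{ dependent on }u'}y_{uv}\le\zeta.\tag{2}$$

Give each colour one independent uniform seed and one independent uniform sign. Each child uses those of its colour. This is a uniform probability space of bounded size $M$. The colours in a ball of radius $R+1$ are distinct, so the bounds on states and mismatches still hold.

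Let $Z$ consist of the new links that occur in the states and are not mismatched. The resulting state distributions are $(3+4q')\eta$-feasible, that is, $\alpha/2$-feasible. This proves (a).

*The light edges.* For a port $u$, let $n_u$ indicate whether its stub is in $Z$, and let $\sigma_u$ be the sign of its child. Put $\ell_u=\sum_v y_{uv}$ and $p_u=\mathbb E n_u$. Feasibility gives $p_u\le\ell_u+\alpha/2$. Define
$$\xi_u=\frac{\sigma_un_u}{\ell_u+\alpha/2},\qquad w_u=1+\frac{n_u-p_u}{\ell_u+\alpha/2}.$$
Then $\mathbb E\xi_u=0$, $\mathbb Ew_u=1$ and $|\xi_u|\le w_u\le1+2/\alpha$.

If $u$ and $v$ are dependent, send no flow on the light edge $uv$. Otherwise send from $u$ to $v$ the amount
$$g(uv)=y_{uv}(\xi_uw_v-w_u\xi_v).$$
The variables $a^\pm_u=(w_u\pm\xi_u)/2$ are nonnegative with mean $1/2$. We have $g(uv)=2y_{uv}(a_u^+a_v^--a_u^-a_v^+)$, so independence gives (b).

The net outflow at $u$ is $\xi_uY-w_uY'$, where $Y=\sum y_{uv}w_v$ and $Y'=\sum y_{uv}\xi_v$. Both sums run over the ports $v$ not dependent on $u$. We have $\mathbb EY'=0$. By (2), $|\mathbb EY-\ell_u|\le\zeta$, and both variances are at most $W'\zeta(1+2/\alpha)^2$. For small $\zeta$, the outflow therefore differs from $\xi_u\ell_u$ by at most $\alpha/2$ in expectation. Finally,
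$$\mathbb E|\xi_u\ell_u-\sigma_un_u|=\frac{p_u\,\alpha/2}{\ell_u+\alpha/2}\le\alpha/2 .$$
Since $\sigma_un_u\equiv n_u\pmod 2$, this proves (c). □

### Processing the whole tree

**Proof of Proposition 6.1.** First assume the gap, with $\theta$ given. Put $\alpha=\delta/(5q')$ and $W'=2^{q'}W/\alpha$, and take $M,\theta''$ from Lemma 6.2. Put
$$m=\lceil2^{q'}M/\alpha\rceil,\qquad \theta'=\min(\theta/2,\ \alpha\theta''/2^{q'}).$$

We process the nodes from the root down. On reaching $t$, each index $i\le m$ has a fixed set of old links, and a random set of edges whose tops are in the subtree of $t$. At the root, every index has the given random set $J$. We maintain that, for each of these edges, its average probability over the indices is $\Pr(e\in J)$.

At $t$, divide the indices into at most $2^{q'}$ groups according to their old links. Within each group, replace all the distributions by their average. In each group with at least $\alpha m/2^{q'}$ indices, form as many batches of $M$ indices as possible. Indices in no batch are *idle*. They form a fraction at most $2\alpha$ of all indices.

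In a batch we have $y_e\le2^{q'}x_e/\alpha$, so Lemma 6.2 applies. Give its $M$ outcomes to the indices of the batch. This fixes their new links, and their flows on the light edges with top $t$. To each child, pass the witness of feasibility conditioned on the chosen state.

For an idle index, choose no new link and no light flow. Pass on $J_c$ with its new links deleted. In both cases, the average probabilities of lower edges are unchanged.

At the end, each index has a fixed set $Z_i$ of links and a flow $g_i$ on the light edges, with $\operatorname{avg}_i|g_i|\le x$. A heavy edge $e$ lies in at most a fraction $x_e+\alpha$ of the sets $Z_i$.

Processing $t$ raises the average probability that $a$ is defective by at most $3\alpha n(a)$. Each link is new only once, so the numbers $n(a)$ sum to at most $q'$ over all $t$. Thus $a$ is defective for at most a fraction $\Pr(a\text{ is defective for }J)+3q'\alpha$ of the sets $Z_i$.

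Let $f_i$ equal $g_i$ on the light edges. Give it the value $x_e/(x_e+\alpha)$ on each heavy edge $e\in Z_i$, and the value $0$ on the other heavy edges. Then $\operatorname{avg}_i|f_i|\le x$. Compare $f_i$ modulo 2 with the indicator of $Z_i$. Each heavy edge and each port crossing $a$ adds at most $\alpha$ to the average defect. So the total error is at most $5q'\alpha=\delta$.

It remains to remove the gap. Put $N=\lceil2W/\delta\rceil$ and $\theta_0=1$. Let $\theta_{j+1}$ be the value of $\theta'$ obtained above from $\theta_j$ and $\delta/2$. For each $j<N$, delete from $x$ and from $J$ the edges with $\theta_{j+1}\le x_e<\theta_j$, and apply the case already proved.

The deletion raises the probability that $a$ is defective by at most the deleted load on $a$. The average of this load over $j$ is at most $W/N\le\delta/2$. Repeat the $N$ lists of flows until they have a common length, and concatenate them. □

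## 7. Final analysis

We now carry out Step 4 and complete the proof of Theorem 3.1.

Put $K=\lceil4C_0/\varepsilon\rceil$, and take $C$, $F$ and $\varphi$ from Proposition 4.1. Then choose an integer $N$, followed by $D$ and $\delta\in(0,1)$, so that
$$\frac{6CC_0}{\sqrt N}\le\frac\varepsilon4,\qquad D=N(C+1),\qquad 36CD\sqrt\delta\le\frac\varepsilon4.$$
All these constants depend only on $\gamma$ and $\varepsilon$.

A *cluster* is a component of $F$ minus its plugs, other than a single node of $V$. Contracting the clusters gives a tree $\bar F$ whose edges are the plugs. Its loads are at most $C$.

**Lemma 7.1.** For some $m$ depending only on $\gamma$ and $\varepsilon$, there are flows $f_1,\dots,f_m$ on $G$ with $\operatorname{avg}_i|f_i|\le x$ and $\operatorname{avg}_i\operatorname{def}_a(f_i)\le\delta$ for every plug $a$.

**Proof.** Let $x'$ be the $\delta/3$-substitute on $\bar F$ given by Proposition 5.2. Its loads are at most $C+1$. In $x'+(\delta/3)\bar F$, every $T$-cut has capacity at least $1$.

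Take a random $T$-join as in (F3), and delete its tree edges. These are exactly the defective edges of what remains, so each plug is defective with probability at most $\delta/3$. Proposition 6.1 gives boundedly many flows whose average absolute value is at most $x'$ and whose average defects are at most $2\delta/3$.

Spread these flows proportionally over the routing of $x'$ in $x+(\delta/3)\bar F$, and discard their values on $\bar F$. This adds at most $\delta/3$ to each average defect. □

**Proof of Theorem 3.1.** Repeat the list of Lemma 7.1 $N$ times, and give *class* $j$ to the indices in the $j$-th copy.

For each $i$, choose a flow $g_i$ on the plugs, with $|g_i(a)|=\operatorname{def}_a(f_i)\le1$, such that $f_i+g_i$ is a $T$-flow on the nodes of $\bar F$. Then $\operatorname{avg}_i g_i(a)^2\le\delta$.

Regard $g_i$ as a flow on $F$. The boundary of $f_i+g_i$ is correct modulo 2 at the nodes of $V$, and its sum over each cluster is an even integer. At each node of a cluster, its root mean square over $i$ is at most $3\sqrt\delta$.

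Join the nodes of each cluster by a path, in depth-first preorder. Let $P$ be the union of these paths. Each edge of $F$ is crossed by at most two edges of $P$. So the graph $\Gamma$ formed by $\varphi(F)$ and $\varphi(P)$ satisfies $d_\Gamma\le3Cd_x$.

In a cluster with fewer than $D$ nodes, move the whole boundary along $P$ to the first node, where it becomes an even integer. In a larger cluster, divide the path into *blocks* of $C+1$ consecutive nodes, leaving a remainder of at most $C$ nodes. Give the blocks the classes $1,\dots,N$ cyclically. For an index $i$ of class $j$, move the boundary at each node along $P$ to a nearest block of class $j$.

Nothing moves more than $2D$ steps. So the flows $u_i$ on $P$ that make these moves have root mean square at most $4D\cdot3\sqrt\delta$ on each edge.

Now map everything to $V$ by $\varphi$. For $i$ of class $j$, the flow $f_i+g_i+u_i$ has the correct boundary modulo 2, apart from an error $\beta_i$ that comes from the blocks of class $j$. The contribution of each cluster to $\beta_i$ has an even sum.

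Let $y_j$ consist of the capacities $(2C_0/K)x$ on $G$, together with capacity $2C_0$ on the image of each edge of $P$ inside a block of class $j$. Suppose that $d_{y_j}(S)<2C_0$. Then $d_x(S)<K$, and $S$ splits the image of no block of class $j$. Each block has more than $C$ nodes. By Proposition 4.1(d), all blocks of class $j$ in one cluster are therefore mapped to the same side of $\delta(S)$. Hence $\beta_i(S)$ is an even integer.

Lemma 2.2 gives a flow within the capacities $y_j$ that cancels $\beta_i$ modulo 2. After adding it, we have $T$-flows on $G\cup\Gamma$. On $G$, their average absolute value is at most $(1+\varepsilon/2)x$. An edge inside a block receives this last flow for only one class of indices. So on every edge of $\Gamma$ the root mean square is at most
$$\eta=12D\sqrt\delta+\frac{2C_0}{\sqrt N}.$$
By Lemma 2.3, the flows on $\Gamma$ can be replaced by flows on $G$ with the same boundaries. Their average absolute value is at most $3C\eta x\le(\varepsilon/2)x$. We obtain $T$-flows on $G$ with average absolute value at most $(1+\varepsilon)x$, and their number depends only on $\gamma$ and $\varepsilon$. □

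This completes the proofs of Theorems 5 and 6 and of Corollary 7.

The threshold $\tau_0$ given by this proof is very large, and we have not tried to estimate it. The exact forms of Conjectures 1, 2 and 3 are not settled here. Neither is the conjecture in [8] that $\nu\ge\frac23\tau-O(1)$ holds with no parity or connectivity assumption.
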